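# Policy Learning in Exogenous Contextual MDPs with Tight Sample Complexity Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

In an exogenous contextual Markov decision process (MDP), a fresh random context is revealed before each decision and affects both the reward and the transition. Let $X$ and $A$ be the numbers of controlled states and actions, and let $\beta$ be the effective horizon. Pla et al. (2026) showed that an $\epsilon$-optimal policy can be extracted from $\widetilde O(X^2A\beta^4/\epsilon^2)$ offline samples and $\widetilde O(A\beta^3/\epsilon^2)$ samples per decision, for any number of contexts. They left the optimal offline complexity open. We resolve this question for policy extraction. Building on the threshold multilevel Monte Carlo estimator from robust reinforcement learning, we reduce the offline budget to
$$\widetilde O\Big(\frac{XA\beta^3}{\epsilon^2}\min\{X,\sqrt\beta\}\Big)$$
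at the same cost per decision. We also prove that, for every algorithm, the offline budget plus $X$ times the per-decision budget is at least of this order. For large state spaces the horizon exponent is therefore $7/2$, in contrast with the exponent $3$ of ordinary MDPs.

## 1 Introduction

Reinforcement learning (RL) with a generative model is well understood for tabular MDPs. With $X$ states, $A$ actions and effective horizon $\beta=1/(1-\gamma)$, learning an $\epsilon$-optimal policy takes $\widetilde\Theta(XA\beta^3/\epsilon^2)$ samples (Azar et al., 2013; Sidford et al., 2018; Agarwal et al., 2020). In many applications, however, the agent also sees an uncontrolled input before acting, such as an arriving customer or a ride request. There can be far too many such contexts to include in a tabular state.

Pla et al. (2026) study this setting with i.i.d. contexts. Their learner samples offline and again at decision time, and neither budget may depend on the number of contexts. They obtain the horizon exponent $3$ when the transitions are known, and for policy evaluation when they are unknown. For control with unknown transitions their offline bound is $\widetilde O(X^2A\beta^4/\epsilon^2)$, and they state the optimal offline complexity as an open problem.

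The difficulty is that the Bellman operator averages, over contexts, a maximum of expectations. It is nonlinear in the transition kernel, so a backup computed from a few successors is biased. The same obstacle appears in distributionally robust RL, where Wang et al. (2024) address it with a threshold multilevel Monte Carlo (T-MLMC) estimator. They draw a geometric level with parameter $1/2$, take the difference of two empirical backups at that level, and discard levels above a threshold. The result has the mean of a large-batch backup, at a logarithmic price in expected cost and variance, and needs no smoothness. We carry this idea to contextual MDPs.

### 1.1 Major Contributions

Throughout, $K=\min\{X,\sqrt\beta\}$.

**We give a T-MLMC algorithm with offline complexity $\widetilde O(XAK\beta^3/\epsilon^2)$.** It solves both best-policy extraction (BPE) and best-value estimation (BVE), and it saves a factor $X\beta/K\ge\beta$ over the previous bound. We split the levels of the estimator into two groups. The coarse levels have large variance but rarely need recomputing. The fine levels must follow every iterate, but have small variance and can reuse their samples. Each group costs a factor $K$, and the split makes these costs add instead of multiply.

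**We prove a matching lower bound for policy extraction.** Any algorithm with offline budget $n$ and per-query budget $m$ has $n+Xm=\Omega(XAK\beta^3/\epsilon^2)$, even if it knows the context distribution. The quadratic dependence on $X$ is thus necessary for $X\le\sqrt\beta$, and the rate is $XA\beta^{7/2}/\epsilon^2$ for larger $X$. For BVE we prove only the upper bound.

| Reference | Task | Offline budget $n$ | Query budget $m$ |
|---|---|---|---|
| Pla et al. (2026) | BVE | $\widetilde O(X^2A\beta^4/\epsilon^2)$ | $\widetilde O(A\beta^2/\epsilon^2)$ |
| Theorem 4.2 | BVE | $\widetilde O(XAK\beta^3/\epsilon^2)$ | $\widetilde O(A\beta^2/\epsilon^2)$ |
| Pla et al. (2026) | BPE | $\widetilde O(X^2A\beta^4/\epsilon^2)$ | $\widetilde O(A\beta^3/\epsilon^2)$ |
| Theorem 4.2 | BPE | $\widetilde O(XAK\beta^3/\epsilon^2)$ | $\widetilde O(A\beta^3/\epsilon^2)$ |
| Theorem 4.3 | BPE | $\Omega(XAK\beta^3/\epsilon^2)$ | any $m\le \frac c2AK\beta^3/\epsilon^2$ |

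*Table 1: Sample complexity with unknown transitions. Here $c>0$ is universal.*

### 1.2 Related Works

**MDPs with Exogenous Inputs.** Earlier work, such as Sinclair et al. (2023), often assumes that the dynamics are known given the input. The closest paper is Pla et al. (2026), whose model, objectives and optimistic query rule we adopt. They already use the multilevel estimator of Giles and Goda (2019), with worst-case variance bounds and a union bound over value functions. They also show that BPE needs $\Omega(\beta^3/\epsilon^2)$ samples per query. Our monotone epochs follow Sidford et al. (2018), and the total-variance argument goes back to Azar et al. (2013).

**Multilevel Monte Carlo.** Randomized versions of multilevel estimation (Giles, 2008) were developed by Rhee and Glynn (2015) and Blanchet and Glynn (2015). Levy et al. (2020) use a truncated version in robust optimization, and Wang et al. (2024) use one for nonlinear Bellman operators. Our levels replace empirical backups by empirical Bernstein lower bounds (Maurer and Pontil, 2009), followed by soft thresholding (Donoho and Johnstone, 1994).

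**Adaptive Data Analysis.** Differential privacy lets one sample answer $k$ adaptive queries at an overhead of about $\sqrt k$ (Dwork et al., 2015; Bassily et al., 2016). We use the stable median of Feldman and Steinke (2017). Hassidim et al. (2020) use private medians for a similar purpose in streaming.

## 2 Preliminaries and Problem Formulations

### 2.1 Exogenous Contextual MDPs

A model is a tuple $(\mathcal X,\mathcal Z,\mathcal A,P,r,\mu,\gamma)$ with finite sets of states, contexts and actions. Write $X=|\mathcal X|$ and $A=|\mathcal A|$, and assume $\beta\ge2$. In state $x$ the agent sees an independent context $z\sim\mu$ and chooses $a$. It receives $r(x,a,z)\in[0,1]$ and moves to $x'\sim P(\cdot|x,a,z)$.

A policy is a map $\pi:\mathcal X\times\mathcal Z\to\mathcal A$. Its discounted value is $V^\pi(x,z)$, and the optimal value is $V^*(x,z)$. With one argument, $V^\pi(x)$ and $V^*(x)$ denote the averages over $z\sim\mu$. For $V\in\mathbb R^{\mathcal X}$ define
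$$q_V(x,a,z)=r(x,a,z)+\gamma\sum_{x'}P(x'|x,a,z)V(x'),\qquad (TV)(x)=\mathbb E_z\max_aq_V(x,a,z).$$
Let $T^\pi$ be the same operator with $a=\pi(x,z)$, and let $P^\pi$ be the transition matrix that $\pi$ induces on $\mathcal X$. Both operators are monotone $\gamma$-contractions, with fixed points $V^*$ and $V^\pi$. In particular, $V\le TV$ implies $V\le TV\le V^*$.

### 2.2 Learning Objectives

The learner knows $r$. One oracle call returns a sample from $\mu$, or from $P(\cdot|x,a,z)$ for a chosen triple. An algorithm has *budgets* $(n,m)$ if it makes at most $n$ calls offline and at most $m$ further calls to answer a query $(x,z)$. The budgets must not depend on $\mathcal Z$. For $\epsilon\in(0,1]$ and $\delta\in(0,1/4]$, the objectives are as follows.

- **BVE.** For each fixed $(x,z)$, the answer is within $\epsilon$ of $V^*(x,z)$ with probability at least $1-\delta$.
- **BPE.** The answer is an action. Answering every pair once, from the same offline output and with separate query samples, defines a policy $\hat\pi$. For each fixed $(x,z)$, we require $V^*(x,z)-V^{\hat\pi}(x,z)\le\epsilon$ with probability at least $1-\delta$.

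### 2.3 Stable Median

Apart from standard concentration and information inequalities, we use one external result.

**Lemma 2.1** (Feldman and Steinke, 2017). *There is a universal constant $C$ with the following property. Let $\mathcal G\subset\mathbb R$ be finite, $k\ge1$ and $\delta'\in(0,1/2)$. There is a randomized mechanism that receives $M\ge C\sqrt k\log^{3/2}(k|\mathcal G|/\delta')$ i.i.d. samples from an unknown distribution $\mathcal D$ and answers $k$ queries $\psi_1,\dots,\psi_k$. Each query is a $\mathcal G$-valued function of one sample, and may depend on earlier answers and on independent randomness. With probability at least $1-\delta'$, every answer $v_i$ satisfies*
$$\mathbb P_{S\sim\mathcal D}(\psi_i(S)\le v_i)\ge\tfrac14\quad\text{and}\quad\mathbb P_{S\sim\mathcal D}(\psi_i(S)\ge v_i)\ge\tfrac14.$$

Hence $v_i$ lies in every interval that contains $\psi_i(S)$ with probability greater than $3/4$.

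## 3 Split Threshold-MLMC Algorithm

We use the parameters
$$\iota=\Big\lceil C_0\log\frac{XA\beta}{\epsilon\delta}\Big\rceil,\quad t_*=\frac{\epsilon}{128\beta^2},\quad\lambda=\frac{t_*}{2\iota},\quad R=\Big\lceil\beta\log\frac8\epsilon\Big\rceil,\quad M=\lceil C_2K\iota^3\rceil.$$
Let $N$ be the smallest power of two that is at least $C_1\iota^3/(\lambda^2\beta)$, so that $N=O(\iota^5\beta^3/\epsilon^2)$. Put $t_j=2j\lambda$ for $0\le j\le\iota$. The $C_i$ are sufficiently large universal constants.

**Penalized backups.** Fix a state $x$. For $V\in[0,\beta]^{\mathcal X}$, $t\in[0,t_*]$ and a successor $x'\sim P(\cdot|x,a,z)$, set
$$\Delta=V(x')-V(x),\qquad\varphi(\Delta)=\Delta^2+\frac\beta K|\Delta|,\qquad Y_{V,t}=r(x,a,z)+\gamma V(x')-V(x)-t\varphi(\Delta).$$
Define
$$y_{V,t}(z)=\max_a\mathbb E[Y_{V,t}\mid a,z],\qquad F_V(x,t)=\mathbb E_z\,y_{V,t}(z).$$
Then $F_V(x,0)=(TV-V)(x)$. Let $\Phi_V(x,t)$ be the mean of $\varphi(\Delta)$ when $z\sim\mu$ and $a$ attains the maximum in $y_{V,t}(z)$, with ties broken by a fixed rule. The penalty will absorb the estimation error.

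**Level estimates.** Given $z$ and $k$ successors for each action $a$, let $\bar Y_a$ and $S_a$ be the empirical means of $Y_{V,t}$ and $Y_{V,t}^2$. Put
$$b_a=2\sqrt{\frac{S_a\iota}k}+\frac{9\beta\iota}k,\qquad H_k=\max_a(\bar Y_a-b_a),\qquad\tau_k=\frac{60\beta\iota}k.\tag{1}$$
The level estimate $G_k(V,t)$ is $\operatorname{sign}(H_k)(|H_k|-\tau_k)_+$, clipped to $[-2\beta,2\beta]$. Subtracting $b_a$ makes the error depend on the variance of the best action only. Soft thresholding makes the error small at contexts where $y_{V,t}(z)$ is small.

**T-MLMC records.** For a sequence of level estimates $\Gamma_{-1},\Gamma_0,\dots,\Gamma_{\ell_{\max}}$, a *record* is generated as follows. Draw $\ell\ge0$ with probability $2^{-\ell-1}$. If $\ell>\ell_{\max}$, take no samples and give the record the value $0$. Otherwise draw one context and the successors needed for $\Gamma_\ell$, and give the record the value
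$$2^{\ell+1}(\Gamma_\ell-\Gamma_{\ell-1}),$$
where $\Gamma_{\ell-1}$ uses the first half of the successors.

Let $U$ be a reference value function, let $u\in[1,\beta]$ be a radius, and let $k_0$ be the largest power of two not exceeding $\beta/u$. We use two kinds of records.

- A *coarse record* $\xi^c$ has $\Gamma_{-1}=0$ and $\Gamma_\ell=G_{2^\ell}(U,0)$, up to batch size $k_0$.
- A *fine record* $\xi^f(V,t)$ has $\Gamma_{-1}=G_{k_0}(U,0)$ and $\Gamma_\ell=G_{2^{\ell+1}k_0}(V,t)$, up to batch size $N$.

The samples in a fine record do not depend on $(V,t)$, so a stored record can be evaluated at any such pair. A *coarse block* is an average of $\lceil KN\rceil$ independent coarse records. A *fine block* is an average of $N/k_0$ independent fine records, rounded to the nearest point of $\mathcal G=\frac\lambda2\mathbb Z\cap[-5\beta,5\beta]$.

**Algorithm 1: Split T-MLMC**

1. Set $U=0$.
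2. For $u=\max\{1,4^{-s}\beta\}$, with $s=0,1,\dots,\lceil\log_4\beta\rceil$, run one epoch:
   - For each $x$, let $\hat c(x)$ be a median of $3\iota$ new coarse blocks, and store $M$ new fine blocks. All blocks are independent.
   - Set $V_0=U$. For $i=0,\dots,R-1$ and each $x$:
     - For $j=1,\dots,\iota$, evaluate the fine blocks of $x$ at $(V_i,t_j)$. Aggregate them by the ordinary median if $X\le\sqrt\beta$, and by the mechanism of Lemma 2.1 otherwise. Add $\hat c(x)$ to obtain $\hat F_j$.
     - Put $B_i(x)=V_i(x)+\max_j\hat F_j-\lambda\beta u$.
     - Round $\min\{B_i(x),U(x)+u,\beta\}$ down to a multiple of $\lambda$. Let $V_{i+1}(x)$ be the larger of this number and $V_i(x)$.
   - Set $U=V_R$.
3. Output $\hat V=U$.

**Queries.** For BPE at $(x,z)$, draw $m_0=\lceil C_3\iota\beta^3/\epsilon^2\rceil$ successors per action. Compute (1) for $(\hat V,0)$ and return an action maximizing $\bar Y_a+b_a$. For BVE, draw $\lceil C_3\iota\beta^2/\epsilon^2\rceil$ successors per action and return $\hat V(x)+\max_a\bar Y_a$.

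## 4 Sample Complexity

We first bound the bias, variance and cost of the records. Below, $C$ denotes a universal constant that may change between occurrences.

**Theorem 4.1.** *Let $U,V\in[0,\beta]^{\mathcal X}$ with $\|U-V\|_\infty\le u$ and $u\in[1,\beta]$. Let $t\in[0,t_*]$ and put $\Psi=\Phi_V(x,t)+\beta u$. Then*
$$\big(\mathbb E\xi^c+\mathbb E\xi^f(V,t)-F_V(x,t)\big)^2\le\frac{C\iota^2\Psi}N,\qquad\mathbb E(\xi^c)^2\le C\iota^2K\Psi,\qquad\mathbb E\,\xi^f(V,t)^2\le\frac{C\iota^3\Psi}{k_0}.$$
*The two records use at most $2A\iota$ and $2A\iota k_0$ oracle calls in expectation.*

The product of cost and variance carries the factor $K$ only for coarse records, and these are evaluated once per epoch.

### 4.1 Upper Bound

**Theorem 4.2** (Sample Complexity of Split T-MLMC). *Algorithm 1 can be stopped after*
$$n=O\Big(\frac{XAK\beta^3}{\epsilon^2}\,\iota^{10}\Big)$$
*offline calls so that the following holds. With probability at least $1-\delta/2$, its output satisfies $0\le\hat V\le T\hat V$ and $\|V^*-\hat V\|_\infty\le\epsilon/4$. It solves BPE with $m=O(A\iota\beta^3/\epsilon^2)$ and BVE with $m=O(A\iota\beta^2/\epsilon^2)$.*

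The result needs no assumption on action gaps, mixing or the context distribution.

### 4.2 Lower Bound

**Theorem 4.3** (Lower Bound for Policy Extraction). *There is a universal $c>0$ such that the following holds for $X\ge16$, $A\ge2$, $\beta\ge160^2$, $\epsilon\in(0,1]$ and $\delta\le1/4$. If an algorithm with budgets $(n,m)$ solves BPE on all models with these parameters, then*
$$n+Xm\ge c\,\frac{XAK\beta^3}{\epsilon^2}.$$
*This remains true if $\mu$ is known to be uniform.*

The two theorems show that the minimax value of $n+Xm$ is $\widetilde\Theta(XAK\beta^3/\epsilon^2)$ throughout this range. Once $K$ exceeds a large multiple of $\iota$, the query budget in Theorem 4.2 is below $\frac c2AK\beta^3/\epsilon^2$. At that query budget, the optimal offline complexity itself is then
$$\widetilde\Theta\Big(\frac{X^2A\beta^3}{\epsilon^2}\Big)\ \text{ if }X\le\sqrt\beta,\qquad\widetilde\Theta\Big(\frac{XA\beta^{7/2}}{\epsilon^2}\Big)\ \text{ if }X\ge\sqrt\beta.$$
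For smaller $K$, our offline budget is the tabular rate up to logarithmic factors.

## 5 Proof Sketch

Complete proofs are in the appendices.

For the upper bound, a batch of size $k$ can miss a transition of probability $1/k$ and effect $\beta$. The resulting error $\beta/k$ would contribute $\beta^2/k$ to the cost–variance product. Soft thresholding lowers this to about $\beta\,\mathbb E|\Delta|$. Along the optimal trajectory, the discounted sum of $\mathbb E\Delta^2$ is $O(\beta^2)$, while that of $\mathbb E|\Delta|$ is $O(K\beta)$. This is one source of the factor $K$.

The second source is adaptivity. Value iteration asks about $\beta$ questions of the same samples. A union bound over value functions costs a factor $X$, and the stable median costs $\sqrt\beta$. The two sources do not multiply, because the error allowed at batch sizes below $\beta/u$ already exceeds $\|V_i-U\|_\infty$. Those levels can therefore be frozen at $U$.

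For the lower bound, the optimal value performs a lazy random walk with steps of order $\beta/K$. At each position the agent picks one of two stations. One station offers a safe upward move slightly more often than the other. Safe moves are mixed with risky ones, which look identical except for a crash of probability of order $1/K$. The optimal policy never takes a risky move, so its variance is unaffected. The learner, however, pays about $K$ calls for each move it classifies.

## 6 Conclusion

We determined the sample complexity of policy extraction in exogenous contextual MDPs up to logarithmic factors. Unknown context-dependent transitions cost a factor $\min\{X,\sqrt\beta\}$ over tabular learning, and a split T-MLMC estimator attains this rate. The same algorithm improves the bound for value estimation. Our lower bound does not cover that task, and its exact horizon exponent remains open.

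## References

- A. Agarwal, S. Kakade, and L. F. Yang. Model-based reinforcement learning with a generative model is minimax optimal. *COLT*, 2020.
- M. G. Azar, R. Munos, and H. J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 2013.
- R. Bassily, K. Nissim, A. Smith, T. Steinke, U. Stemmer, and J. Ullman. Algorithmic stability for adaptive data analysis. *STOC*, 2016.
- J. Blanchet and P. Glynn. Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization. *Winter Simulation Conference*, 2015.
- D. Donoho and I. Johnstone. Ideal spatial adaptation by wavelet shrinkage. *Biometrika*, 1994.
- C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth. Preserving statistical validity in adaptive data analysis. *STOC*, 2015.
- V. Feldman and T. Steinke. Generalization for adaptively-chosen estimators via stable median. *COLT*, 2017.
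- M. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 2008.
- M. Giles and T. Goda. Decision-making under uncertainty: using MLMC for efficient estimation of EVPPI. *Statistics and Computing*, 2019.
- A. Hassidim, H. Kaplan, Y. Mansour, Y. Matias, and U. Stemmer. Adversarially robust streaming algorithms via differential privacy. *NeurIPS*, 2020.
- D. Levy, Y. Carmon, J. Duchi, and A. Sidford. Large-scale methods for distributionally robust optimization. *NeurIPS*, 2020.
- A. Maurer and M. Pontil. Empirical Bernstein bounds and sample variance penalization. *COLT*, 2009.
- C. Pla, H. Richard, M. Abeille, and V. Perchet. Minimax PAC bounds for learning in exogenous contextual MDPs. arXiv:2606.25170, 2026.
- C.-H. Rhee and P. Glynn. Unbiased estimation with square root convergence for SDE models. *Operations Research*, 2015.
- A. Sidford, M. Wang, X. Wu, L. F. Yang, and Y. Ye. Near-optimal time and sample complexities for solving Markov decision processes with a generative model. *NeurIPS*, 2018.
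- S. Sinclair et al. Hindsight learning for MDPs with exogenous inputs. *ICML*, 2023.
- Y. Wang, S. Zou, and Y. Wang. Model-free robust reinforcement learning with sample complexity analysis. *UAI*, 2024. arXiv:2406.17096.

## A Notations and Lemmas

We fix $C_1,C_2,C_3$ first and $C_0$ last. Thus $2^\iota$ exceeds each of the finitely many polynomials in $X,A,\beta,1/\epsilon,1/\delta,\iota$ that occur below. In particular, a record has at most $\iota$ levels. The constants $C$ in Theorem 4.1 and Lemma A.2 do not depend on the $C_i$.

We have $r-(1-\gamma)V(x')\in[-1,1]$ and $0\le t\varphi\le 2t_*\beta^2\le1$. Therefore
$$|Y_{V,t}|\le|\Delta|+2\le2\beta.\tag{2}$$

For a stochastic matrix $P$, write $\mathcal R_P=(I-\gamma P)^{-1}$. This matrix is nonnegative and $\mathcal R_P\mathbf 1=\beta\mathbf 1$. If $0\le f\le b$, then
$$\mathcal R_P(Pf-f)=-f+(1-\gamma)\mathcal R_PPf\le b.\tag{3}$$
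With $x'\sim P(x,\cdot)$ and products taken entrywise, we also have
$$\mathbb E\Delta^2=PV^2-V^2+2V(V-PV).\tag{4}$$

The following lemmas are proved in Appendix D.

**Lemma A.1.** *Fix $x,z,V,t,k$, and let $w_a=\mathbb E[Y_{V,t}^2\mid a,z]$. With probability at least $1-4Ae^{-\iota}$, for all $a$,*
$$\big|\bar Y_a-\mathbb E[Y_{V,t}\mid a,z]\big|\le b_a\le3\sqrt{w_a\iota/k}+15\beta\iota/k.$$

**Lemma A.2.** *In the setting of Theorem 4.1, let $G$ be either $G_k(V,t)$ with $k\le N$, or $G_k(U,0)$ with $k\le k_0$. Let $y=y_{V,t}(z)$ at the same context $z\sim\mu$. Then*
$$k\,\mathbb E(G-y)^2\le C\iota K\Psi.$$
*If $k\ge k_0$, then also $k\,\mathbb E(G-y)^2\le C\iota^2\Psi$.*

**Lemma A.3.** *Suppose that $|\hat F_j-F_V(x,t_j)|\le\lambda(\Phi_V(x,t_j)+\beta u)$ for $j=1,\dots,\iota$. Then*
$$F_V(x,t_*)-\lambda-\lambda\beta u\le\max_j\hat F_j\le F_V(x,0)+\lambda\beta u.$$

**Lemma A.4.** *Let $P^*$ be the transition matrix of an optimal policy $\pi^*$. Let $\Phi^*(x)=\mathbb E\,\varphi(V^*(x')-V^*(x))$ for $x'\sim P^*(x,\cdot)$. Then $\mathcal R_{P^*}\Phi^*\le5\beta^2$.*

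## B Upper Bound

### Proof of Theorem 4.1

The mean of a record telescopes to $\mathbb E\Gamma_{\ell_{\max}}-\mathbb E\Gamma_{-1}$. Hence $\mathbb E\xi^c+\mathbb E\xi^f=\mathbb EG_N(V,t)$. The bias bound follows from Jensen's inequality and the second part of Lemma A.2.

The second moment of a record is
$$\sum_{\ell=0}^{\ell_{\max}}2^{\ell+1}\mathbb E(\Gamma_\ell-\Gamma_{\ell-1})^2\le\sum_{\ell=0}^{\ell_{\max}}2^{\ell+2}\big[\mathbb E(\Gamma_\ell-y)^2+\mathbb E(\Gamma_{\ell-1}-y)^2\big].$$
For a coarse record, each summand is at most $C\iota K\Psi$ by the first part of Lemma A.2. For $\Gamma_{-1}=0$ we use $\mathbb Ey^2\le2\Phi_V(x,t)+8$, which follows from (2).

For a fine record, $\Gamma_\ell$ has batch size $2^{\ell+1}k_0\ge k_0$ for all $\ell\ge-1$. Each summand is then at most $C\iota^2\Psi/k_0$. There are at most $\iota$ summands in both cases.

The expected costs are $\sum_\ell2^{-\ell-1}(1+A2^\ell)\le2A\iota$ and $\sum_\ell2^{-\ell-1}(1+A2^{\ell+1}k_0)\le2A\iota k_0$. ∎

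### Proof of Theorem 4.2

**Step 1: accuracy of all backups.** We show that, with probability at least $1-\delta/4$, every estimate computed by the algorithm satisfies
$$|\hat F_j-F_{V_i}(x,t_j)|\le\lambda\big(\Phi_{V_i}(x,t_j)+\beta u\big).\tag{5}$$

Fix an epoch and a state $x$, and condition on the earlier epochs. Call $(V,t_j)$ *admissible* if $V\in(\lambda\mathbb Z\cap[0,\beta])^{\mathcal X}$ and $U\le V\le U+u$. The update rule produces only admissible pairs.

For an admissible pair, $\Psi\ge\beta$, so $\iota^3\Psi/N\le\lambda^2\Psi^2/C_1$. By Theorem 4.1, for large $C_1$, each of the following is at most $\lambda\Psi/16$:

- the absolute bias;
- the standard deviation of a coarse block;
- the standard deviation of a fine block before rounding.

By Chebyshev's inequality, an unrounded block is within four standard deviations of its mean with probability at least $15/16$. By Hoeffding's inequality, $\hat c(x)$ is within the same distance of $\mathbb E\xi^c$ except with probability $e^{-\iota}$. This event does not involve $(V,t_j)$. On it, $|\hat c(x)-\mathbb E\xi^c|\le\lambda\Psi/4$ for all admissible pairs simultaneously.

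Since $|\mathbb E\xi^f|\le4\beta$, rounding to $\mathcal G$ increases the error of a fine block by at most $\lambda/4$. Thus, for each fixed admissible pair, a fine block lies in
$$\big[\mathbb E\xi^f-\lambda\Psi/2,\ \mathbb E\xi^f+\lambda\Psi/2\big]\tag{6}$$
with probability at least $15/16$. We claim that all aggregates lie in their intervals (6), except with probability $e^{-\iota}$.

- If $X\le\sqrt\beta$, there are at most $\iota(1+\beta/\lambda)^X\le e^{X\iota}$ admissible pairs. For each one, the median leaves (6) with probability at most $e^{-M/3}$. A union bound proves the claim, since $M\ge C_2X\iota^3$.
- If $X>\sqrt\beta$, apply Lemma 2.1 with the data of one fine block as one sample, $k=R\iota\le\beta\iota^2$ and $\delta'=e^{-\iota}$. The fine blocks of $x$ affect the iterates only through the answers of their own mechanism. All other data are independent of these blocks, so the queries meet the condition of the lemma. The required sample size is $O(\sqrt\beta\,\iota^{5/2})$, which is at most $M$.

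The three errors add up to at most $(\frac1{16}+\frac14+\frac12)\lambda\Psi$. A union bound over states and epochs proves (5).

**Step 2: progress in one epoch.** Assume (5). Suppose that an epoch starts with $0\le U\le TU$ and $V^*-U\le u$, as the first one does.

Lemma A.3 gives $B_i\le TV_i$. If $V_i\le TV_i$, then $B_i\le V^*\le\min\{U+u,\beta\}$, so the minimum in the update equals $B_i$. Moreover $V_i\le V_{i+1}\le TV_i\le TV_{i+1}$. By induction, $V_i\le TV_i$ and $0\le V^*-V_i\le u$ throughout the epoch.

The lower bound in Lemma A.3, the rounding error and $\beta u\ge2$ give
$$V_{i+1}(x)\ge V_i(x)+F_{V_i}(x,t_*)-3\lambda\beta u\ge(T^{\pi^*}V_i)(x)-t_*\,\mathbb E\,\varphi\big(V_i(x')-V_i(x)\big)-3\lambda\beta u,$$
where $x'\sim P^*(x,\cdot)$. The increments of $V_i$ and $V^*$ differ by at most $u\le\beta$. The last expectation is therefore at most $2\Phi^*(x)+3\beta u$, and
$$V^*-V_{i+1}\le\gamma P^*(V^*-V_i)+2t_*\Phi^*+6t_*\beta u.$$
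Iterating and applying Lemma A.4,
$$V^*-V_R\le\gamma^Ru+10t_*\beta^2+6t_*\beta^2u\le\epsilon u/4.$$
So the hypothesis holds for the next epoch. The last epoch has $u=1$, which gives the stated properties of $\hat V$.

**Step 3: the offline budget.** There are at most $\iota$ epochs. By Theorem 4.1, the expected number of calls is at most
$$n_0=\iota X\big(3\iota\lceil KN\rceil+MN\big)\cdot2A\iota=O(XAK\iota^{10}\beta^3/\epsilon^2).$$
The cost of a record depends only on its level and on the deterministic schedule. These costs are independent and at most $2AN$. By the Chernoff bound, their sum exceeds $3n_0$ with probability at most $\exp(-n_0/(2AN))\le\delta/4$. We stop the algorithm after $3n_0$ calls, and output $0$ if it has not finished.

**Step 4: queries.** Condition on a successful offline phase and write $V=\hat V$. For BVE, we have $|\max_aq_V(x,a,z)-V^*(x,z)|\le\epsilon/4$. Hoeffding's inequality bounds the sampling error by $\epsilon/2$ with probability at least $1-\delta/2$.

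For BPE, call $(x,z)$ *good* if the event of Lemma A.1 holds for its query samples. Let $W(x,z)=\mathbb E[\Delta^2\mid a=\hat\pi(x,z),z]$, and let $W(x)$ be its average over $z$. At a good pair, (2) and the choice of $m_0$ give
$$\max_aq_V(x,a,z)-q_V(x,\hat\pi(x,z),z)\le6\sqrt{\frac{(2W(x,z)+8)\iota}{m_0}}+\frac{30\beta\iota}{m_0}\le t_*\big(W(x,z)+\beta\big).\tag{7}$$
At any pair, the left side is at most $\beta$.

By Markov's inequality, $\sum_x\mu\{z:(x,z)\text{ is not good}\}\le t_*$ except with probability $4XAe^{-\iota}/t_*\le\delta/4$. The fixed query point is good except with probability $\delta/4$. Assume both events.

Write $P=P^{\hat\pi}$. Averaging (7) and using $V\le TV$,
$$V-T^{\hat\pi}V\le d:=t_*(W+2\beta).$$
In particular $V-PV\le1+d$. Since $2\beta d\le W/2+\beta$, identity (4) yields
$$W\le PV^2-V^2+2\beta(1+d)\le PV^2-V^2+W/2+3\beta.$$
By (3), $\mathcal R_PW\le8\beta^2$. Hence $V-V^{\hat\pi}\le\mathcal R_Pd\le10t_*\beta^2\le\epsilon/12$.

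At the query point, we combine this with $V^*-V\le\epsilon/4$ and (7):
$$V^*(x,z)-V^{\hat\pi}(x,z)\le\epsilon/4+t_*(\beta^2+\beta)+\epsilon/12<\epsilon.\qquad∎$$

## C Lower Bound

### Proof of Theorem 4.3

**Step 1: parameters.** Set
$$J=\min\Big\{\Big\lfloor\frac{X-4}3\Big\rfloor,\lfloor\sqrt\beta\rfloor-1\Big\},\quad L=\Big\lfloor\frac{X-4}{3J}\Big\rfloor,\quad D=\frac\beta{2(J+1)},\quad\theta=\frac3{J+1},\quad v_j=\frac\beta2+jD.$$
Then $J\ge\max\{4,K/5\}$, $LJ\ge X/8$ and $D\ge80$.

Put $\eta_0=200(J+1)\epsilon/\beta^2$. Choose rational numbers $\rho_+>\rho_-$ with
$$\frac{(J+1)^2}{20\beta}\le(A-1)\rho_+\le\frac{(J+1)^2}{10\beta},\qquad\eta_0\le(A-1)(\rho_+-\rho_-)\le2\eta_0.$$
Since $\beta\ge160^2$, we have $\rho_-\ge\rho_+/2$. Let $p_\pm=1-(1-\rho_\pm)^{A-1}$, $p=p_+$ and $\eta=p_+-p_-$. Then $p\le(J+1)^2/(10\beta)\le1/10$, and the mean value theorem gives $\eta\ge0.9\eta_0$.

**Step 2: the models.** The actions are $0,\dots,A-1$, and $\mu$ is uniform. There are $L$ lines, each with positions $j=1,\dots,J$. A position has one *decision state* $s_j$ and two *stations*, and all three pay reward $v_j/\beta$.

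Four further states are shared by all lines:

- the absorbing endpoints $s_0$ and $s_{J+1}$, with rewards $1/2$ and $1$;
- an absorbing crash state, with reward $0$;
- a root, with reward $0$.

Unused states are absorbing with reward $0$. Index the $LJ$ decision states by $i$. Under every action, the root moves to decision state $i$ with probability $\omega_i\propto\sin(\pi j/(J+1))$, where $j$ is its position. Since $\sum_j\sin(\pi j/(J+1))\ge\sum_j\sin^2(\pi j/(J+1))=(J+1)/2$, we have $\omega_i\le2/(LJ)\le16/X$.

At a decision state, action $0$ leads to the first station and all other actions lead to the second. At a station in position $j$, each action $a\ge1$ has a hidden type, safe or risky, which depends on the context. The transitions are:

- action $0$ leads to $s_{j-1}$ with probability $\bar p=p/(1-p)$, and otherwise to $s_j$;
- a safe action leads to $s_{j+1}$;
- a risky action leads to the crash state with probability $\theta$, and otherwise to $s_{j+1}$.

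A hidden vector $\sigma\in\{1,2\}^{LJ}$ marks one station in each position as good and the other as bad. At a good station, the distribution over $z\sim\mu$ of the vector of safety indicators is exactly $\mathrm{Ber}(\rho_+)^{\otimes(A-1)}$. At a bad station it is $\mathrm{Ber}(\rho_-)^{\otimes(A-1)}$. By rationality, this can be arranged with $|\mathcal Z|\ge100(n+m)^2$.

We draw $\sigma$ uniformly. Given $\sigma$, we assign these type vectors to contexts uniformly at random, independently across stations.

**Step 3: optimal values.** We claim that $V^*=v_j$ at $s_j$ and at the good station in position $j$, and that $V^*=v_j-\gamma\eta(1+\bar p)D$ at the bad station.

With these values, the expected next value at a station is $v_j+D$ for a safe action and $v_j-\bar pD$ for action $0$. For a risky action it is at most $v_j+D-\theta\beta/2=v_j-2D$. The greedy rule therefore takes a safe action if there is one, and takes action $0$ otherwise. Any other choice loses at least $\gamma D$.

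Since $p=(1-p)\bar p$, the expected next value under this rule is $v_j$ at a good station and $v_j-\eta(1+\bar p)D$ at a bad one. At a decision state the greedy rule picks the good station. The Bellman equation thus holds, which proves the claim.

**Step 4: wrong choices cause loss.** Fix a policy $\hat\pi$. Let $f_i$ be the fraction of contexts in which it sends decision state $i$ to the bad station. Put $h=V^*-V^{\hat\pi}\ge0$, $\Lambda=40\epsilon\le D/2$ and $\tilde h=\min\{h,\Lambda\}$. Note that $h=0$ at the endpoints.

Let $Q$ be the symmetric substochastic matrix on decision states that moves to each neighbor with probability $p$, stays with probability $1-2p$, and is killed at the endpoints.

The loss at any pair $(x,z)$ equals the optimality gap of the chosen action plus $\gamma\,\mathbb Eh(x')$. At a station, a suboptimal action has gap at least $\gamma D\ge\gamma\Lambda$. Hence $h\ge\gamma P^*\tilde h$ at every station. The right side equals $\gamma(Q\tilde h)_i$ at the good station of $i$. At the bad station it is at least $\gamma(Q\tilde h)_i-\gamma\eta\Lambda$.

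Choosing the bad station has gap at least $\gamma^2\eta D$. Therefore
$$h_i\ge\gamma^2\eta(D-\Lambda)f_i+\gamma^2(Q\tilde h)_i\ge\frac\Lambda\beta f_i+\gamma^2(Q\tilde h)_i,$$
where we used $\gamma^2\ge0.9$, $\eta\ge0.9\eta_0$ and $\eta_0D=100\epsilon/\beta$. The last expression is at most $\Lambda$, so it also bounds $\tilde h_i$ from below.

The vector $\omega$ is an eigenvector of $Q$ with eigenvalue
$$1-2p\Big(1-\cos\frac\pi{J+1}\Big)\ge1-\frac{p\pi^2}{(J+1)^2}\ge\gamma.$$
Put $\bar f=\sum_i\omega_if_i$. Taking inner products with $\omega$ gives $(1-\gamma^3)\langle\omega,\tilde h\rangle\ge\Lambda\bar f/\beta$, and so $\langle\omega,h\rangle\ge\Lambda\bar f/3$.

In every context, the loss at the root is $\gamma\langle\omega,h\rangle\ge10\epsilon\bar f$. The BPE guarantee at the root gives $\bar f\le1/10$ with probability at least $3/4$. Hence
$$\mathbb E\bar f\le0.35.\tag{8}$$

**Step 5: information per call.** Fix $i$ and $z$. Consider the offline phase followed by the single query at decision state $i$ and context $z$. This experiment makes at most $n+m$ calls.

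Generate the type vector of a station–context pair when the pair is first sampled. These vectors are draws without replacement from urns of size $|\mathcal Z|$. Drawing with replacement changes the law of the experiment by at most $(n+m)^2/|\mathcal Z|\le0.01$ in total variation. After this change, all types are independent given $\sigma$.

We also strengthen the oracle. On a call to a station with $a\ge1$, it tosses a coin with heads probability $\theta$, and a crash occurs exactly when the coin shows heads and the action is risky. The oracle reveals the coin as well as the successor. Tails reveals nothing about the type, and heads reveals it completely.

Let $\mathbb P_\sigma$ be the law of the resulting transcript, and let $\sigma^i$ be $\sigma$ with coordinate $i$ flipped. Given the past, a call has different laws under $\mathbb P_\sigma$ and $\mathbb P_{\sigma^i}$ only if it is made at a station of $i$ and the type is not yet revealed. Its conditional Kullback–Leibler divergence is then at most
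$$\kappa:=\theta\,\frac{(\rho_+-\rho_-)^2}{\rho_-(1-\rho_+)}\le\frac{C\epsilon^2}{AK\beta^3}.$$
Let $n_i$ count the offline calls at the stations of $i$, so that $\sum_in_i\le n$. The chain rule gives $\mathrm{KL}(\mathbb P_\sigma\|\mathbb P_{\sigma^i})\le\kappa(\mathbb E_\sigma n_i+m)$.

Every answer is wrong under exactly one of $\sigma$ and $\sigma^i$. By Pinsker's inequality, the two error probabilities sum to at least $1-\sqrt{\kappa(\mathbb E_\sigma n_i+m)/2}$. Average over $\sigma$, $z$ and $i\sim\omega$, and use Jensen's inequality with $\omega_i\le16/X$. In the original model this gives
$$\mathbb E\bar f\ge0.49-\frac12\sqrt{\frac\kappa2\Big(\frac{16n}X+m\Big)}.$$
Together with (8), we obtain $16n/X+m\ge0.15/\kappa$, which proves the theorem. ∎

## D Proof of Lemmas

**Proof of Lemma A.1.** Fix $a$ and drop the subscripts. By (2), $|Y|\le2\beta$ and $\operatorname{Var}(Y^2)\le4\beta^2w$. Apply Bernstein's inequality to $Y$ and to $Y^2$. With probability at least $1-4e^{-\iota}$,
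$$|\bar Y-\mathbb EY|\le\sqrt{\frac{2w\iota}k}+\frac{3\beta\iota}k,\qquad|S-w|\le\sqrt{\frac{8\beta^2w\iota}k}+\frac{3\beta^2\iota}k\le\frac w2+\frac{7\beta^2\iota}k.$$
Substituting $w\le2S+14\beta^2\iota/k$ into the first inequality gives $|\bar Y-\mathbb EY|\le b$. Substituting $S\le\frac32w+7\beta^2\iota/k$ into (1) gives the upper bound on $b$. A union bound over actions finishes the proof. ∎

**Proof of Lemma A.2.** Fix $z$. Let $a$ attain $y=y_{V,t}(z)$, and let $w=\mathbb E[Y_{V,t}^2\mid a,z]$. We first show that, on the event of Lemma A.1 for the pair used by $G$,
$$|H_k-y|\le6\sqrt{w\iota/k}+\tau_k.\tag{9}$$

If $G=G_k(V,t)$, then $y-2b_a\le H_k\le y$, and (9) follows.

Suppose that $G=G_k(U,0)$ and $k\le k_0$. For every action and successor, $|Y_{U,0}-Y_{V,t}|\le2u+1\le3u$. So their means and their root mean squares differ by at most $3u$, and
$$y-3u-6(\sqrt w+3u)\sqrt{\iota/k}-30\beta\iota/k\le H_k\le y+3u.$$
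Since $u\le\beta/k$, this again gives (9).

Now write $H_k=y+\zeta+\zeta'$ with $|\zeta|\le\tau_k$ and $|\zeta'|\le6\sqrt{w\iota/k}$. Soft thresholding sends $y+\zeta$ to a number that is within $2\tau_k$ of $y$ and has absolute value at most $|y|$. Soft thresholding is also 1-Lipschitz, and clipping cannot increase the distance to $y$. Hence
$$|G-y|\le6\sqrt{w\iota/k}+2\min\{|y|,\tau_k\}.$$

Outside the event, $|G-y|\le4\beta$. This adds at most $64A\beta^2e^{-\iota}\le1/N$ to the mean square. Averaging over $z$,
$$k\,\mathbb E(G-y)^2\le72\iota\,\mathbb Ew+8k\,\mathbb E\min\{y^2,\tau_k^2\}+1.$$

By (2), $\mathbb Ew\le2\Phi_V(x,t)+8$ and $\beta\,\mathbb E|y|\le K\Phi_V(x,t)+2\beta$. The first claim follows from $k\min\{y^2,\tau_k^2\}\le k\tau_k|y|=60\iota\beta|y|$. If $k\ge k_0>\beta/(2u)$, then $k\tau_k^2\le7200\iota^2\beta u$, which gives the second claim. ∎

**Proof of Lemma A.3.** Write $F_j=F_V(x,t_j)$ and $\Phi_j=\Phi_V(x,t_j)$. The maximizing actions for $t_j$ are feasible for $t_{j-1}$, so
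$$F_{j-1}\ge F_j+2\lambda\Phi_j.\tag{10}$$
Thus $\hat F_j\le F_{j-1}+\lambda\beta u\le F_0+\lambda\beta u$, which is the upper bound.

Put $g_j=F_j-F_\iota+\lambda$. Since $t_*\varphi\le1$, we have $\lambda\le g_j\le1+\lambda$. Because $3^\iota>1+1/\lambda$, some $j\ge1$ satisfies $g_{j-1}\le3g_j$. For this $j$, (10) gives $\lambda\Phi_j\le(g_{j-1}-g_j)/2\le g_j$. Therefore
$$\hat F_j\ge F_j-g_j-\lambda\beta u=F_\iota-\lambda-\lambda\beta u.$$
Since $t_\iota=t_*$, this is the lower bound. ∎

**Proof of Lemma A.4.** Write $V=V^*$ and $P=P^*$. The Bellman equation gives $|V-PV|\le1$. By (3) and (4),
$$\mathcal R_P\,\mathbb E\Delta^2\le3\beta^2.$$
It remains to show that $\mathcal R_P\big(\frac\beta K\mathbb E|\Delta|\big)\le2\beta^2$. If $K=\sqrt\beta$, this follows from $\sqrt\beta\,|\Delta|\le(\Delta^2+\beta)/2$.

If $K=X$, we use a discrete form of Tanaka's local-time argument. Let $f(x)=\sum_{s\in\mathcal X}|V(x)-V(s)|$, so that $0\le f\le X\beta$. In $(Pf-f)(x)$, the term $s=x$ equals $\mathbb E|\Delta|$. By Jensen's inequality, every other term is at least $-|PV-V|(x)\ge-1$. Thus $\mathbb E|\Delta|\le Pf-f+X$, and (3) gives $\mathcal R_P\,\mathbb E|\Delta|\le2X\beta$. ∎
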